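# A Cube-Root Law for the Adaptive Gains of an Event-Triggered Cooperative Regulator under Persistent Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the long-time behavior of the fully distributed event-triggered regulator of Qian and Liu. The agents are uncertain, linear, minimum phase and of relative degree one, and each is reachable in the communication graph from an unknown neutrally stable exosystem. The regulator was claimed to have bounded signals and a positive minimum inter-event time. On undirected graphs, both claims are shown to fail from every initial condition as soon as one agent needs a nonconstant steady-state input.

When every steady-state input is nonconstant and contains all the exosystem frequencies, the exact order of the drift is obtained. Every adaptive gain grows like $(\beta t)^{1/3}$, where $\beta$ scales the constant triggering offsets, and all other signals remain bounded. The tracking error vector converges to zero at the sharp rate $\beta^{1/6}t^{-1/3}$. This law holds globally on undirected graphs, and for sufficiently large initial gains on directed graphs.

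## 1. Introduction

In event-triggered control (ETC), an input is held until a measurement error reaches a threshold [1, 2]. For the cooperative output regulation problem (CORP), a constant offset is often added to the threshold, so that a small tracking error is accepted in return for a positive minimum inter-event time. This was achieved with fixed gains and a known exosystem in [3]. Adaptive gains, in turn, allow an ETC design to dispense with global information about the graph [4].

Qian and Liu [5] combined these two devices with an adaptive internal model of the type developed in [6, 7]. Their design needs no bound on the parameters of the agents or the exosystem. They state that all closed-loop signals are bounded and that the inter-event times have a positive lower bound. However, their gains integrate the squared relative output errors, while a held input leaves an intersample ripple when it follows a sinusoid [8]. This raises a natural question: where do the gains go, how fast, and what becomes of the tracking error?

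Gain drift under external disturbances is classical [9, 10]. For $\dot e=-Ke+d$ and $\dot K=e^2$ with constant $d$, the familiar balance $e\approx d/K$ suggests $K^3\approx3d^2t$. Drift is usually prevented by changing the gain law, for example with a dead zone [11]. Recent designs include dead-zone protocols on directed graphs [12] and event-triggered funnel control [13]. These results do not describe the loop in [5]. There the perturbation is the sampling error, which the loop itself generates and which might average out or be confined to short bursts. To our knowledge, no sharp drift rate has been established for such a loop.

The contributions of this paper are as follows.

First, on undirected graphs, every solution exists for all time and its gains are $O(t^{1/3})$. If some agent has a nonconstant steady-state input, then the largest gain diverges, and that agent triggers at least a constant times $t^{7/6}$ events by time $t$.

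Second, under persistent excitation, matching upper and lower bounds are proved for every gain and for the tracking error vector. The main step is a no-return property: a burst of events cannot quickly bring a nearly error-free network back to that state.

Third, under the same excitation condition, the unmodified regulator achieves asymptotic regulation at the same rates on every directed graph with a spanning tree rooted at the exosystem, provided that the initial gains are large. Directed graphs were left open in [5, Remark 2].

It should be noted that the required initial gains in the directed case depend on global data and on the size of the initial state. Also, the number of events is only located between the orders $t^{7/6}$ and $t^{4/3}$.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the sum of absolute values, and $\mathbf 1$ is the all-ones vector. Derivatives at triggering instants are taken from the right, and $D^+$ is the upper right Dini derivative. The letters $c$ and $C$ denote positive constants that may change from line to line.

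## 2. Problem Formulation and Preliminaries

### 2.1. Problem Formulation

The uncertain parameters are fixed and omitted from the notation. For $i=1,\dots,N$, agent $i$ is
$$
\dot z_i=A_{1i}z_i+A_{2i}\xi_i+E_{0i}v,\qquad 
\dot\xi_i=A_{3i}z_i+A_{4i}\xi_i+E_{1i}v+b_iu_i, \tag{1}
$$
with scalar output $\xi_i$, scalar input $u_i$, and $b_i>0$. The exosystem and the tracking errors are
$$
\dot v=Sv,\qquad e_i=\xi_i-Fv. \tag{2}
$$

The exosystem is node $0$ of the graph. Let $a_{ij}=1$ if agent $i$ receives the output of node $j\ne i$, and $a_{ij}=0$ otherwise. Define $H\in\mathbb R^{N\times N}$ by $H_{ii}=\sum_{j=0}^Na_{ij}$ and $H_{ij}=-a_{ij}$ for $j\neq i$. Agent $i$ measures the entry $x_i$ of $x=He$, which is denoted by $e_{vi}$ in [5]. The graph is called undirected if $H=H^{\mathrm T}$.

Let $l$ be the degree of the minimal polynomial of $S$. Let $(M,Q)$ be a controllable single-input pair of order $l$ with $M$ Hurwitz. The regulator of [5] is
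$$
\begin{aligned}
u_i(t)&=\hat\Psi_i(t_k^i)\eta_i(t_k^i)-K_i(t_k^i)x_i(t_k^i),\qquad t\in[t_k^i,t_{k+1}^i),\\
\dot\eta_i&=M\eta_i+Qu_i,\qquad \dot{\hat\Psi}_i^{\mathrm T}=-\gamma_ix_i\eta_i,\qquad \dot K_i=\delta_ix_i^2 .
\end{aligned}\tag{3}
$$
Its measurement error $\zeta_i=\mathrm{col}(\zeta_{1i},\zeta_{2i})$ and its triggering mechanism are given by
$$
\zeta_{1i}=(K_ix_i)(t_k^i)-K_ix_i,\qquad \zeta_{2i}=(\hat\Psi_i\eta_i)(t_k^i)-\hat\Psi_i\eta_i, \tag{4}
$$
$$
\dot h_i=-\alpha_ih_i-\|\zeta_i\|^2+\kappa_ix_i^2+\beta_i, \tag{5}
$$
$$
t_{k+1}^i=\inf\{t>t_k^i:\ \|\zeta_i\|^2\ge\kappa_ix_i^2+\beta_i+h_i\},\qquad t_0^i=0. \tag{6}
$$
The numbers $\gamma_i,\delta_i,\alpha_i,\kappa_i,\beta_i,K_i(0),h_i(0)$ are positive. To follow the effect of the offsets, write
$$
\beta_i=\beta\bar\beta_i,\qquad 0<\beta\le1,\qquad \rho=\sqrt\beta,
$$
with fixed $\bar\beta_i>0$. Let $\nu_i(t)$ be the number of events of agent $i$ in $[0,t]$.

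**Assumption 1.** $S$ is diagonalizable over $\mathbb C$, and its spectrum lies on the imaginary axis.

**Assumption 2.** Every $A_{1i}$ is Hurwitz.

**Assumption 3.** Every agent is reachable from node $0$.

Let $\Pi_i$ solve $\Pi_iS=A_{1i}\Pi_i+A_{2i}F+E_{0i}$. The steady-state input of agent $i$ is
$$
u_i^*=b_i^{-1}(FS-A_{3i}\Pi_i-A_{4i}F-E_{1i})v .
$$
The sharp rates require a persistent excitation condition.

**Assumption 4.** $l\ge2$, and for each $i$ the functions $u_i^*,\dot u_i^*,\dots,u_i^{*(l-1)}$ are linearly independent.

Equivalently, each $u_i^*$ is nonconstant and contains every frequency of $S$. For a harmonic oscillator, this only says that $u_i^*\not\equiv0$.

**Definition 1.** A closed-loop solution is *complete* if it exists on $[0,\infty)$ and has finitely many events in every bounded interval. It is *regular* if, in addition, all $z_i,\xi_i,\eta_i,\hat\Psi_i,h_i$ are bounded.

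The problem is to decide which solutions are regular and to find the orders of $K_i(t)$ and $e(t)$ as $t\to\infty$.

Assumptions 1–3 are in force throughout. Unless stated otherwise, constants are *uniform*. This means that they depend only on the matrices in (1)–(2), $H$, $v(0)$, $M$, $Q$ and $\gamma_i,\delta_i,\alpha_i,\kappa_i,\bar\beta_i$. They do not depend on $\beta$ or on the other initial values.

### 2.2. Preliminaries

The mechanism (6) enforces
$$
\|\zeta_i\|^2\le\kappa_ix_i^2+\beta_i+h_i, \tag{7}
$$
with equality for the left limits at $t_k^i$, $k\ge1$. Hence $\dot h_i\ge-(\alpha_i+1)h_i$, so $h_i>0$. It follows that $\|\zeta_i\|$ rises from $0$ to at least $\sqrt{\beta_i}$ between consecutive events.

If the state is bounded on a bounded time interval, then $K_ix_i$ and $\hat\Psi_i\eta_i$ are Lipschitz there, and events cannot accumulate. A maximal solution is therefore complete unless its state becomes unbounded in finite time.

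We use the coordinates of [5]. Let $\Phi$ be the companion matrix of the minimal polynomial of $S$, and let $\Gamma=[1\ 0\ \cdots\ 0]$. The equation $W\Phi-MW=Q\Gamma$ has a nonsingular solution [14, Proposition A.2]. Put
$$
\Psi=\Gamma W^{-1},\qquad \eta_i^*=W\,\mathrm{col}(u_i^*,\dots,u_i^{*(l-1)}).
$$
Then $\dot\eta_i^*=M\eta_i^*+Qu_i^*$ and $u_i^*=\Psi\eta_i^*$. Define
$$
\bar z_i=z_i-\Pi_iv,\qquad \bar\eta_i=\eta_i-\eta_i^*-Qe_i/b_i,\qquad \theta_i=(\hat\Psi_i-\Psi)^{\mathrm T}.
$$
For any input,
$$
\dot{\bar z}_i=A_{1i}\bar z_i+A_{2i}e_i,\qquad \dot e_i=A_{3i}\bar z_i+A_{4i}e_i+b_i(u_i-u_i^*), \tag{8}
$$
and $\dot{\bar\eta}_i=M\bar\eta_i+(MQe_i-QA_{3i}\bar z_i-QA_{4i}e_i)/b_i$. Thus $\chi=\mathrm{col}(\bar z,\bar\eta)$ satisfies
$$
\dot\chi=A_\chi\chi+B_\chi e,\qquad A_\chi\text{ Hurwitz}. \tag{9}
$$
Let $X=\mathrm{col}(\chi,e)$, $b=\mathrm{diag}(b_i)$ and $K=\mathrm{diag}(K_i)$. Under (3),
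$$
\dot e=-bKx+g,\qquad g_i=r_i+b_i(\theta_i^{\mathrm T}\eta_i+\zeta_{2i}-\zeta_{1i}),\qquad \dot\theta_i=-\gamma_ix_i\eta_i, \tag{10}
$$
where $r_i=A_{3i}\bar z_i+A_{4i}e_i+b_i\Psi(\eta_i-\eta_i^*)$. Both $r_i$ and $\eta_i-\eta_i^*$ are linear functions of $X$.

The trigonometric polynomials $t\mapsto a^{\mathrm T}v(t)$ form a finite-dimensional space $\mathcal T$ that is invariant under translation and differentiation. By analyticity and compactness of its unit sphere, for each $p,\tau>0$ there is $c>0$ such that
$$
\int_T^{T+\tau}|f|^p\,dt\ge c\sup_{\mathbb R}|f|^p\qquad\text{for all }f\in\mathcal T,\ T\in\mathbb R. \tag{11}
$$

Finally, Assumption 3 makes $H$ a nonsingular M-matrix: its off-diagonal entries are nonpositive, and $H^{-1}$ is entrywise nonnegative. Principal submatrices and Schur complements of such a matrix are again nonsingular M-matrices [15].

## 3. Main Results

We first establish three estimates. The first one quantifies the intersample ripple and does not involve the regulator.

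**Lemma 1.** *Let $u_i$ be constant on an interval $I$ of length $\tau\le1$, and put $\mu_I=(\tau^{-1}\int_Ie_i^2)^{1/2}$. Then, on $I$,*
$$
|e_i|+\tau|\dot e_i|\le C\mu_I,\qquad |\dot u_i^*|\le C(\tau^{-2}\mu_I+\|\bar z_i\|). \tag{12}
$$
*If $u_i^*$ is nonconstant, every piecewise constant input with $\nu_i(T)$ updates in $[0,T]$, $T\ge1$, satisfies*
$$
(\nu_i(T)+T)^4\Big(\|\bar z_i(0)\|^2+\int_0^Te_i^2\Big)\ge cT^5. \tag{13}
$$

**Proof.** On $I$, the vector $(z_i,\xi_i,v,u_i)$ solves a fixed autonomous linear system. Hence $e_i$ solves a fixed scalar linear equation of some order $d\ge3$. Rescaling $I$ to $[0,1]$ turns it into
$$
f^{(d)}+\tau p_1f^{(d-1)}+\dots+\tau^dp_df=0 .
$$
The standard fundamental solutions depend continuously on $\tau\in[0,1]$ in $C^2[0,1]$. Their Gram matrix in $L^2[0,1]$ is therefore uniformly positive definite, and $\|f\|_{C^2}\le C\|f\|_{L^2}$. This bounds $|e_i|+\tau|\dot e_i|+\tau^2|\ddot e_i|$ by $C\mu_I$. Differentiating the second equation of (8) then gives (12).

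Cut $[0,T]$ at the updates and at the integers. This produces at most $2(\nu_i(T)+T)$ intervals $I$. On each of them, (12) gives
$$
\int_I|\dot u_i^*|^{2/5}\le C\Big(\int_I(e_i^2+\|\bar z_i\|^2)\Big)^{1/5}.
$$
By (11), the left sides sum to at least $cT$. Now (13) follows from Hölder's inequality and the bound $\int_0^T\|\bar z_i\|^2\le C(\|\bar z_i(0)\|^2+\int_0^Te_i^2)$. ∎

The second estimate is the usual maximum principle for M-matrices. It needs neither symmetry nor comparable gains.

**Lemma 2.** *Let $\dot y=-D(t)(Hy-f(t))$, where $D$ and $f$ are piecewise continuous and $D$ is diagonal with entries at least $d>0$. Then*
$$
\|y(t)\|\le C_0\Big(\mathrm e^{-cd(t-t_0)}\|y(t_0)\|+\sup_{[t_0,t]}\|f\|\Big),
$$
*where $C_0\ge1$ and $c$ depend only on $H$.*

**Proof.** The vector $p=H^{-1}\mathbf 1$ is positive. Put $Y=\max_i|y_i|/p_i$ and $\bar f=\sup\|f\|$. At a maximizing index, $\mathrm{sgn}(y_i)(Hy)_i\ge Y(Hp)_i=Y$. Hence $D^+Y\le-d(Y-\bar f)/\max_ip_i$ whenever $Y>\bar f$. ∎

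The third estimate controls $\theta_i$ through an averaging transformation of a standard kind [16].

**Lemma 3.** *Under Assumption 4, there is a uniform $\varepsilon_0\in(0,1]$ with the following property. Along each solution there are continuous functions $\vartheta_i$ such that, whenever $\|X\|\le\varepsilon_0$ and $K_i\ge1/\varepsilon_0$,*
$$
\begin{gathered}
\|\vartheta_i-\theta_i\|\le\tfrac12(\|\theta_i\|+\|X\|),\\
D^+\|\vartheta_i\|\le-\frac{c}{K_i}\Big(\|\vartheta_i\|-C(\|X\|+\|\zeta_i\|)\Big).
\end{gathered}\tag{14}
$$

**Proof.** Drop the index $i$, and suppose that $\|X\|\le1\le K$. All $O$-terms below are uniform. Write $\eta^*\eta^{*\mathrm T}=\Sigma+\dot B$, where $\Sigma$ is the time average and $B$ is a bounded trigonometric polynomial. By Assumption 4, $\Sigma$ is positive definite. Put
$$
\epsilon=\frac\gamma K,\qquad \Omega=\frac{e(\eta^*+\bar\eta)}{b}+\frac{Qe^2}{2b^2},\qquad \vartheta=\theta+\epsilon(B\theta-\Omega).
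$$
By (9), $\eta\dot e/b=\dot\Omega+O(\|X\|)$. By (10), $Kx=\eta^{\mathrm T}\theta+\zeta_2-\zeta_1+(r-\dot e)/b$. Substituting this into $\dot\theta=-\epsilon\eta Kx$ gives
$$
\dot\theta=\epsilon\big[-(\Sigma+\dot B)\theta+\dot\Omega+O(\|X\|\|\theta\|+\|X\|+\|\zeta\|)\big].
$$
We also have $\dot\theta=O(\|X\|)$, $\dot\epsilon/\epsilon=O(\|X\|^2)$, and $\vartheta-\theta=O((\|\theta\|+\|X\|)/K)$. Therefore
$$
\dot\vartheta=\epsilon\big[-\Sigma\vartheta+O\big((\|X\|+K^{-1})\|\theta\|+\|X\|+\|\zeta\|\big)\big].
$$
For small $\varepsilon_0$, the first inequality of (14) holds, so $\|\theta\|\le2\|\vartheta\|+\|X\|$. After decreasing $\varepsilon_0$, the term $-\Sigma\vartheta$ absorbs the part of the remainder proportional to $\|\vartheta\|$. ∎

These estimates yield a trapping region on any graph that satisfies Assumption 3.

**Lemma 4.** *Under Assumption 4, for every $R>0$ there is $K^*(R)$ with the following property. If at some time $t_0$ a solution satisfies $\|X\|,\|\theta_i\|,h_i\le R$ and $K_i\ge K^*(R)$ for all $i$, then it is regular.*

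**Proof.** Let $\Theta>R$ and $K^*\ge1/\varepsilon_0$ be chosen below. Consider the maximal interval starting at $t_0$ on which $\|e\|\le C_0R+1$ and all $\|\theta_i\|\le\Theta$.

On this interval, (5), (7), (9) and (10) bound $X$, $h_i$, $\zeta_i$ and $\dot\theta_i$ by a number $R_1$ that depends on $R$ but not on $\Theta$ or $K^*$. Apply Lemma 2 to $\dot e=-bK(He-(bK)^{-1}g)$, and then use (9). This gives
$$
\|e\|\le C_0R+\frac{R_2(1+\Theta)}{K^*},\qquad \|X\|\le R_2\mathrm e^{-c(t-t_0)}+\frac{R_2(1+\Theta)}{K^*},
$$
where $R_2$ is also independent of $\Theta$ and $K^*$.

Choose $T_0\geq0$ with $R_2\mathrm e^{-cT_0}\le\varepsilon_0/2$, and require $R_2(1+\Theta)/K^*\le\varepsilon_0/2$. Up to time $t_0+T_0$, we have $\|\theta_i\|\le R+T_0R_1$. After that time (14) applies, and it gives
$$
\|\theta_i\|\le1+2\max\{2(R+T_0R_1)+1,\ C(1+R_1)\}.
$$
Fix $\Theta$ larger than this number, and then fix $K^*$. Neither bound defining the interval can now be reached. Since the gains grow at most linearly, the solution is complete and regular. ∎

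On an undirected graph, an energy identity provides global information.

**Lemma 5.** *Let the graph be undirected. Then every solution is complete, and as $t\to\infty$,*
$$
K_i(t)+\|\theta_i(t)\|+\int_0^t\|X\|^2=O(t^{1/3}).
$$
*Suppose further that Assumption 4 holds, or that all the gains are bounded. Then $X$, $\theta_i$ and $h_i$ are bounded along a common sequence $s_n\to\infty$. Moreover, $K_i\to\infty$ for every $i$ with nonconstant $u_i^*$.*

**Proof.** In this proof, constants may depend on the solution.

*Step 1: we bound the growth.* Let $\bar K=\max_iK_i\ge\bar K(0)>0$, and define
$$
V=e^{\mathrm T}He+\sum_ib_i\big(\|\theta_i\|^2/\gamma_i+K_i^2/\delta_i\big).
$$
Since $H$ is symmetric, (10) gives
$$
\dot V=2\sum_ix_i\big(r_i+b_i(\zeta_{2i}-\zeta_{1i})\big). \tag{15}
$$
The gain law and (9) give $\int_0^t\|X\|^2\le C\bar K(t)$. Integrating (5) gives
$$
h_i(t)+\int_0^t(\alpha_ih_i+\|\zeta_i\|^2)\le h_i(0)+\kappa_iK_i(t)/\delta_i+\beta_it. \tag{16}
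$$
By the Cauchy–Schwarz inequality,
$$
c\bar K^2\le V\le C\big(\bar K+\sqrt{\bar Kt}\big).
$$
Hence $\bar K\le C(1+t)^{1/3}$ and $V\le C(1+t)^{2/3}$. This proves completeness and the stated bounds.

*Step 2: we bound $\theta_i$ on suitable windows.* By Step 1, there are intervals $J_n=[T_n,T_n+1]\subset[n,2n]$ with
$$
\int_{J_n}\Big(n^{2/3}\|X\|^2+\sum_i(h_i+\|\zeta_i\|^2)\Big)\le C .
$$
In $L^2(J_n)$, therefore, $X\to0$, while $K_ix_i$ and $\zeta_i$ are bounded. By (10), the oscillation of $\theta_i$ on $J_n$ tends to zero. Choose $s_n$ in the first half of $J_n$ such that $X(s_n)\to0$ and all $h_i(s_n)\le C$.

Let $\mathcal V_i$ be the span of the vectors $\eta_i^*(t)$, $t\in\mathbb R$. The component of $\theta_i$ orthogonal to $\mathcal V_i$ is bounded. Indeed, it vanishes under Assumption 4. If instead the gains are bounded, its derivative is $O(\|X\|^2)$, which is then integrable.

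Let $a_n$ be the projection of $\theta_i(s_n)$ onto $\mathcal V_i$, and put $f_n=a_n^{\mathrm T}\eta_i^*$. Then
$$
\|\theta_i^{\mathrm T}\eta_i-f_n\|_{L^2(J_n)}=o(1)(1+\|a_n\|).
$$
Multiply the equation for $\dot e_i$ in (10) by $\phi f_n$, where $\phi(t)=\sin^2\pi(t-T_n)$, and integrate by parts. Together with (11), this yields
$$
c\|a_n\|^2\le\int_{J_n}\phi f_n^2\le C\|a_n\|+o(1)\|a_n\|^2 .
$$
Thus $\theta_i$ is bounded on the union of the $J_n$.

*Step 3: we prove divergence.* Now $g$ is bounded in $L^2(J_n)$, and $\frac{d}{dt}e^{\mathrm T}He\le2x^{\mathrm T}g$. Hence $e$ tends to zero uniformly on $J_n'=[s_n,T_n+1]$. By (9), so does $X$.

Suppose that $K_i$ is bounded. Then $K_ix_i$ and $\hat\Psi_i\eta_i-\hat\Psi_i(s_n)\eta_i^*$ tend to zero uniformly on $J_n'$. Consecutive events $t<t'$ of agent $i$ in $J_n'$ therefore satisfy
$$
\sqrt{\beta_i}\le o(1)+C(t'-t).
$$
So, for large $n$, the input $u_i$ is constant on a subinterval of $J_n'$ of fixed positive length. By (12), $\dot u_i^*$ tends to zero uniformly on these subintervals. By (11), $u_i^*$ is constant. ∎

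We next describe regular solutions, again without symmetry of the graph.

**Lemma 6.** *Under Assumption 4, every regular solution has bounded inputs and satisfies $X\to0$ and $K_i\to\infty$ for all $i$. For all sufficiently large $t$ and $t_k^i$,*
$$
\begin{gathered}
|K_ix_i|+\|\zeta_i\|+\|\theta_i\|+\|\dot e\|\le C\rho,\qquad h_i+|\dot h_i|\le C\rho^2,\\
\|\dot X\|+\big|\tfrac{d}{dt}(\hat\Psi_i\eta_i)\big|\le C,
\end{gathered}\tag{17}
$$
$$
K_i(t)^3\le C\beta t,\qquad t_{k+1}^i-t_k^i\ge c/K_i(t_k^i). \tag{18}
$$

**Proof.** By regularity and (7), $g$ is bounded. The vector $y=bKx$ satisfies
$$
\dot y=-bK\big(Hy-Hg-K^{-1}\dot Kx\big),
$$
so it is bounded by Lemma 2. Hence the inputs and $\dot e$ are bounded.

Since $\frac{d}{dt}K_i^3=3\delta_i(K_ix_i)^2$, the gains and $\int_0^t\|e\|^2$ are $O(t^{1/3})$. By (13), $\nu_i(t)/t\to\infty$. If $K_i$ were bounded, then $\dot\zeta_i$ would be bounded between events, and $\nu_i(t)$ would be $O(t)$. Thus every $K_i\to\infty$. It follows that $x\to0$ and $X\to0$.

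Now (5) gives $\limsup h_i\le\beta_i/\alpha_i$, and (7) gives $\limsup\|\zeta_i\|\le C\rho$. Since $\int^\infty dt/K_i=\infty$, Lemma 3 gives $\limsup\|\theta_i\|\le C\rho$. Therefore $\limsup\|g\|\le C\rho$, and Lemma 2 gives $\limsup\|y\|\le C\rho$. The remaining bounds in (17) and the first bound in (18) follow from the differential equations.

Finally, for large $t_k^i$, we have $\|\dot\zeta_i\|\le C(\rho K_i+1)\le C\rho K_i(t_k^i)$ up to time $\min\{t_{k+1}^i,t_k^i+1\}$. Since $\|\zeta_i\|$ must reach $\sqrt{\beta_i}\geq c\rho$, the second bound in (18) follows. ∎

The following lemma is the main step. It shows that the error bound of order $\rho/\min_iK_i$ is attained, in mean square, on every late time window.

**Lemma 7.** *Under Assumption 4, there is a uniform $c>0$ such that every regular solution satisfies, for all sufficiently large $T$,*
$$
\int_T^{T+1}\|e\|^2\ge\frac{c\beta}{\underline K(T)^2},\qquad \underline K=\min_iK_i . \tag{19}
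$$

**Proof.** Suppose not. Then for every $n$ there are a value of $\beta$, a regular solution and an arbitrarily large $T$ such that
$$
\int_J\|e\|^2\le\omega^2/n,\qquad J=[T,T+1],\qquad \omega=\rho/\underline K(T).
$$
Take $T$ so large that (17)–(18) hold from $T$ onward, $\|X\|\le1/n$ on $J$, and $\omega\le\rho^2/n$. The index $n$ is suppressed, and $o(\cdot)$ refers to $n\to\infty$. Constants may depend on the subsequence chosen below, but not on $n$. On $J$, we have $x=O(\omega)$ and $K_j=K_j(T)+O(\omega^2)$.

Pass to a subsequence along which $v(T)$ converges and each $K_j(T)/\underline K(T)$ converges in $[1,\infty]$. Let $\mathcal A\ne\emptyset$ be the set of agents with finite limit, and let $\mathcal B$ be its complement. By (17), $x_{\mathcal B}=o(\omega)$ on $J$. Eliminating $e_{\mathcal B}$ from $x=He$ gives
$$
x_{\mathcal A}=Ge_{\mathcal A}+o(\omega),\qquad G=H_{\mathcal{AA}}-H_{\mathcal{AB}}H_{\mathcal{BB}}^{-1}H_{\mathcal{BA}}, \tag{20}
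$$
with $G=H$ if $\mathcal B$ is empty. The matrix $G$ is a nonsingular M-matrix. From now on, all agent indices belong to $\mathcal A$.

*Step 1: we select a time near which the error is small at every scale.* The functions $\dot u_j^*(T+\cdot)$ converge uniformly to analytic functions, which are nonzero by (11). Hence all $|\dot u_j^*|\ge c$ on a subinterval of fixed length in the middle third of $J$.

We use the Hardy–Littlewood inequality [17]. It states that the union of the intervals on which the mean of $|f|$ exceeds $a$ has measure at most $C\|f\|_{L^1}/a$. Applied to $\|e\|^2$ on $J$, it provides a point $t_*$ in the above subinterval such that
$$
\frac1{|I|}\int_I\|e\|^2\le \frac{C\omega^2}{n}\qquad\text{for every interval } I \text{ with } t_*\in I\subset J. \tag{21}
$$

Let $I_j$ be the holding interval of agent $j$ that contains $t_*$, and put $\tau_j=|I_j\cap J|$. By (12) and (21),
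$$
c\le|\dot u_j^*(t_*)|\le\tau_j^{-2}o(\omega)+o(1).
$$
Thus $\tau_j^2=o(\omega)$. In particular, $I_j\subset J$ for large $n$. Put $\tau=\min_j\tau_j$ and $\bar\tau=\max_j\tau_j$. Using (12) again, together with (18), we obtain
$$
\begin{gathered}
\bar\tau^2=o(\omega),\qquad \bar\tau=o(\rho),\qquad \rho\tau\ge c\omega,\\
\sup_{I_j}|e_j|=o(\omega),\qquad \dot e_j(t_*)=o(\omega/\tau).
\end{gathered}\tag{22}
$$
Let $t_1$ be the earliest right endpoint of the intervals $I_j$. Then $t_*<t_1\le t_*+\tau$ and $e_{\mathcal A}(t_1)=o(\omega)$. Some agent triggers at $t_1$.

*Step 2: we show that the ensuing velocities lie near a lattice.* Fix an integer $m^*\ge2$, to be chosen in Step 4. Let $t_2$ be the smaller of $t_1+\tau$ and the first time at which some agent has had $m^*$ events in $[t_1,\infty)$. Remainder terms may now depend on $m^*$.

Put $\Delta_j=(\beta_j+h_j(t_1))^{1/2}$, so that $c\rho\le\Delta_j\le C\rho$. On $[t_1,t_2]$, including left limits, (17) and (22) give
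$$
\zeta_{2j}=O(\bar\tau),\qquad h_j-h_j(t_1)=O(\rho^2\tau),\qquad x_j^2=O(\rho^2\tau^2).
$$
Hence (7) gives $|\zeta_{1j}|\le\Delta_j+O(\bar\tau)$. Just before an event of agent $j$, it gives $|\zeta_{1j}|=\Delta_j+O(\bar\tau)$.

Let $s_j(t)=K_jx_j+\zeta_{1j}$ be the held value of $K_jx_j$. Let $m_j(t)$ be the number of its upward jumps minus the number of its downward jumps in $[t_1,t]$. Then
$$
s_j(t)=s_j(t_*)+m_j(t)\Delta_j+O(\bar\tau).
$$
Between $t_*$ and $t_2$, the held value of $\hat\Psi_j\eta_j$ changes by $O(\bar\tau)$. So do $X$ and $u_j^*$. By (8) and (22),
$$
\dot e_j=-b_j\Delta_jm_j+O(\bar\tau)+o(\omega/\tau).
$$
Integrating over a time of at most $\tau$, we find on $[t_1,t_2]$ that
$$
e_{\mathcal A}=-P+o(\omega),\qquad P_j(t)=b_j\Delta_j\int_{t_1}^tm_j . \tag{23}
$$

*Step 3: we show that the path $P$ cannot return.* Let $\lambda(t)=\int_{t_1}^t\|\dot P\|_1$ be its length, and define
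$$
\varphi_j=-(GP)_j-s_j(t_*)/K_j(T).
$$
By (20) and (23), $K_j(T)\varphi_j=K_jx_j-s_j(t_*)+o(\rho)$. Thus
$$
K_j(T)\varphi_j=m_j\Delta_j-\zeta_{1j}+o(\rho). \tag{24}
$$
If $m_j\ne0$, then $|m_j|\ge1$, and (24) gives $\mathrm{sgn}(m_j)\varphi_j\ge-o(\omega)$. Define
$$
L_j=\begin{cases}\mathrm{sgn}(m_j)\,\varphi_j,&m_j\ne0,\\ |\varphi_j|,&m_j=0.\end{cases}
$$
Then $L_j=|\varphi_j|+o(\omega)$. Since $\varphi_j$ is continuous, each of the at most $m^*$ jumps of $L_j$ is $o(\omega)$.

The off-diagonal entries of $G$ are nonpositive. Also, $\dot P_j$ has the sign of $m_j$ and vanishes with it. In both cases of the definition, therefore,
$$
\dot L_j\le-\sum_iG_{ji}|\dot P_i|\qquad\text{almost everywhere}.
$$
Let $\pi^{\mathrm T}=\mathbf 1^{\mathrm T}G^{-1}$, which is nonnegative. Then $\sum_j\pi_j\dot L_j\le-\|\dot P\|_1$. Integrating and accounting for the jumps gives
$$
\lambda(t)\le\sum_j\pi_j\big(|\varphi_j(t_1)|-|\varphi_j(t)|\big)+o(\omega).
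$$
By (17), $|\varphi_j(t_1)|\le C\omega$. Moreover, $|\varphi_j(t_1)-\varphi_j(t)|\le C\|P(t)\|$. With (23), these two facts yield
$$
\lambda(t)\le C_1\omega+o(\omega),\qquad \lambda(t)\le C\|e(t)\|+o(\omega), \tag{25}
$$
where $C_1$ does not depend on $m^*$.

*Step 4: we reach a contradiction.* At consecutive events of agent $j$ in $[t_1,t_2]$, the values of $\zeta_{1j}$ are zero and those of $m_j$ differ by one. By (24), $\varphi_j$ changes by at least $c\omega$ between them. Since $|\dot\varphi_j|\le C\|\dot P\|_1$, the length $\lambda$ increases by at least $c_1\omega$ for large $n$, where $c_1$ does not depend on $m^*$.

Choose $m^*>1+2C_1/c_1$. By the first bound in (25), no agent reaches $m^*$ events in $[t_1,t_2]$. Hence $t_2=t_1+\tau$.

Let agent $j$ trigger at $t_1$, and let $t\in[t_1+\tau/2,t_1+\tau]$. If this agent has triggered again by time $t$, then $\lambda(t)\ge c_1\omega$. Otherwise $|m_j|=1$ on $[t_1,t]$, and (22) gives $\lambda(t)\ge b_j\Delta_j\tau/2\ge c\omega$. In either case, the second bound in (25) gives $\|e(t)\|\ge c\omega$.

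This holds on at least a quarter of the interval $[t_*,t_1+\tau]\subset J$, which contradicts (21). ∎

We can now state the main results. The first needs no excitation condition.

**Theorem 1.** *Let Assumptions 1–3 hold, and let the graph be undirected. Then every solution of (1)–(6) is complete, and $K_i(t)$, $\|\hat\Psi_i(t)\|$ and $\int_0^t\|e\|^2$ are $O(t^{1/3})$. If $u_j^*$ is nonconstant for some $j$, then every solution satisfies*
$$
\max_iK_i(t)\to\infty,\qquad \liminf_{t\to\infty}t^{-7/6}\nu_j(t)>0 .
$$
*In particular, the inter-event times of agent $j$ have infimum zero.*

**Proof.** The first assertion is part of Lemma 5, and the bound on $\nu_j$ then follows from (13). If all the gains were bounded, Lemma 5 would give $K_j\to\infty$, a contradiction. Since the gains are nondecreasing, their maximum diverges. ∎

**Theorem 2 (Cube-root law).** *Let Assumptions 1–4 hold.*

1. *If the graph is undirected, every solution of (1)–(6) is regular.*
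2. *On a directed graph, for every bounded set of initial values of $(z_i,\xi_i,\eta_i,\hat\Psi_i,h_i)_{i=1}^N$ there is $K^*$ such that all solutions starting in that set with $\min_iK_i(0)\ge K^*$ are regular.*
3. *Every regular solution has bounded inputs. There are uniform constants $c,C>0$ such that every regular solution satisfies, for all $i$ and all sufficiently large $t$,*

$$
c(\beta t)^{1/3}\le K_i(t)\le C(\beta t)^{1/3}, \tag{26}
$$
$$
c\beta^{1/6}t^{-1/3}\le\Big(\int_t^{t+1}\|e\|^2\Big)^{1/2}\le\sup_{s\ge t}\|e(s)\|\le C\beta^{1/6}t^{-1/3}, \tag{27}
$$
$$
c\beta^{-1/12}t^{7/6}\le\nu_i(t)\le C\beta^{1/3}t^{4/3}. \tag{28}
$$

**Proof.** On an undirected graph, Lemma 5 shows that all the gains diverge and that $X,\theta_i,h_i$ are bounded along $s_n$. Lemma 4 therefore applies at $t_0=s_n$ for large $n$, which proves part 1. Part 2 is Lemma 4 with $t_0=0$.

For part 3, Lemma 6 gives the boundedness of the inputs and the upper bound in (26). By Lemma 7, for large $T$,
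$$
\int_T^{T+1}\|x\|^2\ge c\beta/\underline K(T)^2 .
$$
By (17), agent $j$ contributes at most $C\beta/K_j(T)^2$ to this integral. Hence, for a large uniform $\Lambda$, the agents with $K_j(T)>\Lambda\underline K(T)$ contribute at most half of the lower bound. Some agent $j=j(T)$ therefore satisfies
$$
K_j(T)\le\Lambda\underline K(T),\qquad K_j(T+1)^3-K_j(T)^3\ge3\delta_j\underline K(T)^2\int_T^{T+1}x_j^2\ge c\beta .
$$

As $T$ runs through the integers in $[t/2,t]$, one agent $j$ is selected at least $(t/2-1)/N$ times. For large $t$, at its last selection $T$ we have $K_j(T)^3\ge c\beta t$. Consequently,
$$
\underline K(t)\ge\underline K(T)\ge K_j(T)/\Lambda\ge c(\beta t)^{1/3},
$$
which proves (26).

The upper bound in (27) follows from (17), (26) and $e=H^{-1}x$. The lower bound follows from (19) and (26). The lower bound in (28) follows from (13), since $\int_0^t\|e\|^2\le C\sum_jK_j(t)$. The upper bound follows from (18). ∎

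**Remark 1.** Theorem 1 contradicts the boundedness asserted in [5, Lemma 1 and Theorem 1], as well as the positive minimum inter-event time derived from it. The proof in [5] shows that a Lyapunov-like function decreases when $\|X\|$ is large. That function also contains $K_i$ and $\hat\Psi_i$, so it can grow without bound while $X$ stays small. The exclusion of Zeno behavior remains true. Under Assumption 4, the accuracy claim also remains true, in the stronger form $e\to0$.

**Remark 2.** Under the hypotheses of Theorem 2, the offset does not set an ultimate error level. It affects the eventual size of the error only through the factor $\beta^{1/6}$. The asymptotic regulation is paid for by unbounded gains and an unbounded update rate.

**Remark 3.** Changing the triggering mechanism alone cannot restore both claims of [5]. With the gain law in (3), bounded gains imply $e\in L^2$. If $u_i^*$ is nonconstant, (13) then forces $\liminf t^{-5/4}\nu_i(t)>0$ for every piecewise constant input.

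## 4. An Example

We verify analytically that the results cover the four-agent example of [5, Section 4]. No simulation is used.

In that example, the graph is undirected, Assumptions 1–3 hold, and $E_{0i}=0$, $E_{1i}=0$. The exosystem is a harmonic oscillator of angular frequency $2$, and $Fv\not\equiv0$. The complex amplitude of $b_iu_i^*$ is that of $Fv$ multiplied by $2\mathrm j-A_{4i}-Z_i(2\mathrm j)$, where $\mathrm j^2=-1$ and
$$
Z_i(s)=\begin{cases}\dfrac1{(s-c_{1i})(s+1)}+\dfrac{c_{2i}}{s+1},& i=1,2,\\[2ex] \dfrac1{s-c_{1i}}+\dfrac1{s+1}+\dfrac{c_{2i}}{s+2},& i=3,4.\end{cases}
$$
The parameters satisfy $c_{1i}<0$ and $|c_{2i}|\le1.5$. Hence $|Z_i(2\mathrm j)|<1.5$, whereas $|2\mathrm j-A_{4i}|\ge2$. Every $u_i^*$ is therefore a nonzero sinusoid, and Assumption 4 holds.

In the example, the second entry of $\Psi$ is known and is not adapted, so $\theta_i$ is a scalar. All the proofs apply after replacing $\eta_i,\eta_i^*,\bar\eta_i,Q$ by their first entries wherever they multiply or drive $\theta_i$. By Theorem 2, all four gains diverge like $t^{1/3}$, and the tracking error vector decays like $t^{-1/3}$.

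The growth can also be bounded explicitly. Let $\hat K^2=\sum_ib_iK_i^2/\sum_ib_i$. The example uses $\delta_i=5$ and $\beta_i=0.6$ for all agents. From (15), (16) and the power mean inequality,
$$
\hat K^2\le(1+o(1))\sqrt{8\delta_i\beta_i\,t\,\hat K}+O(t^{1/3}),
\qquad\text{so}\qquad \limsup_{t\to\infty}\hat K(t)^3/t\le24 .
$$
This slope is small compared with the initial value $\hat K(0)^3=1000$, which suggests why the gains appear bounded in a short simulation.

## 5. Conclusions

On undirected graphs, the event-triggered regulator of [5] has an unbounded gain and no positive minimum inter-event time whenever some steady-state input is nonconstant. Under persistent excitation, every gain is of exact order $(\beta t)^{1/3}$, the other signals are bounded, and the tracking error vector vanishes at the exact order $\beta^{1/6}t^{-1/3}$. The same law holds on directed graphs for sufficiently large initial gains. The exact order of the number of events, the sharp rates without excitation, and the global behavior on directed graphs remain open.
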